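# Lower Bounds for the Wong–Eisenberg Iteration with Variable Gains

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $S_n$ be the space of real functions on $\{-1,1\}^n$, with inner product $(f,g)=2^{-n}\sum_x f(x)g(x)$. The affine functions form a subspace $S_n^-$. Its orthogonal complement $S_n^+$ is spanned by the Walsh functions of degree at least two. Put $\operatorname{Sgn}0=0$, and call a Boolean function $\phi$ *realizable* in a subspace $M$ if $\phi=\operatorname{Sgn}z$ for some $z\in M$. The functions realizable in $S_n^-$ are the threshold functions. A realization in $S_n^+$ proves that $\phi$ is not a threshold function.

Wong and Eisenberg [1] find realizations of both kinds by the iteration

$$f_0=0,\qquad f_{m+1}=f_m+a_mP[\phi-\operatorname{Sgn}f_m], \tag{1}$$

where $P$ is the projection on $M$ and the *gains* $a_m$ are nonnegative. We fix $a_0=1$, so that $f_1=P\phi$ is their starting point. Let $T$ be the first index with $\operatorname{Sgn}f_T=\phi$, and say that (1) *terminates* if $T<\infty$. Write

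$$A_m=\sum_{j<m}a_j,\qquad E_m=\frac{A_m^2}{\sum_{j<m}a_j^2},\qquad\text{so that}\quad \frac{A_m}{\max_{j<m}a_j}\le E_m\le m. \tag{2}$$

Termination for realizable $\phi$ is proved in [1] for unit gains, and a closing remark extends it to all gains with $E_m\to\infty$. This is also the textbook condition for the variable-increment perceptron [2]. We ask how far the condition can be weakened, and how much time well chosen gains can save.

We also consider functions specified only on a subset $D$ of the cube. For these we take $M=S_n^-$, set the bracket in (1) equal to zero off $D$, and require correct signs on $D$ only. The iteration is then the batch perceptron. Our results, with $n$ large, are as follows.

(a) There is a completely specified function, realizable in $S_n^+$, for which (1) with $M=S_n^+$ needs $n^{(1/2-o(1))n}$ steps under **every** choice of nonnegative gains. The gains may depend on the function and on the whole run, so line searches and adaptive rules are covered. Unit gains never need more than $n^{(1+o(1))n}$ steps on such functions. In the worst case, therefore, gains can save at most about a square root.

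(b) The same lower bound holds for a partially specified threshold function. For that function the best gains take $n^{(1/2+o(1))n}$ steps, while unit gains take $n^{(1+o(1))n}$.

(c) In each of these two settings, a gain sequence terminates on all realizable functions, for all $n$, if and only if $\sup_mE_m=\infty$.

For completely specified threshold functions and $M=S_n^-$ we prove less: the sum of the gains may have to be exponential in $n$, and (c) holds among bounded gain sequences. We also obtain a lower bound for the second procedure of [1].

We do not assume self-duality. The map $f(x)\mapsto x_0f(x_0x)$ is an isometry onto the odd functions of $n+1$ variables, and it commutes with $\operatorname{Sgn}$ and with both projections. Every example below can thus be made self-dual with one more variable.

## CONSTRUCTION OF THE BOOLEAN FUNCTIONS

Alon and Vũ [3] proved that the largest absolute value of an entry in the inverse of an invertible $k\times k$ matrix of zeros and ones is $k^{(1/2+o(1))k}$. Throughout, $n$ is sufficiently large and

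$$L=2\lceil\sqrt{\log n}\,\rceil,\qquad k=\lfloor (n-5)/(L+40)\rfloor,\qquad H=20k.$$

Let $B$ be a $k\times k$ matrix attaining this largest value $R$. After permuting rows and columns, $Q=-(B^{-1})_{k1}$ satisfies $|Q|=R$. We have $k=o(n)$ and

$$R\ge 14^n,\qquad R^{L+c}=n^{(1/2+o(1))n}\quad\text{for each fixed }c. \tag{3}$$

Divide the variables into three groups.

- The first $1+Lk$ variables, rescaled to the values $0$ and $1$, form a vector $r$. It consists of one initial coordinate and $L$ blocks of length $k$.
- Half the sum of the next $2H$ variables is denoted by $s$. It is an integer in $[-H,H]$.
- The remaining variables, at least four in number, form a vector $u$.

Let $c_0$ be the unit vector of the initial coordinate of $r$, and $c_j$ that of the last coordinate of block $j$. For $1\le i\le k$ and $1\le j\le L$, form a vector by placing row $i$ of $B$ in block $j$, with zeros elsewhere, and adding $c_{j-1}$ if $i=1$. Let $\Gamma$ consist of these vectors and $0$.

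Suppose a linear function $\lambda(r)$ has coefficient vector $w^{(j)}$ in block $j$, and let $\epsilon^{(j)}$ list its values on the $k$ vectors formed for that block. Then

$$w^{(j)}=B^{-1}\big[\epsilon^{(j)}-\lambda(c_{j-1})(1,0,\dots,0)^{\mathsf T}\big]. \tag{4}$$

Hence exactly one linear function $Y(r)$ vanishes on $\Gamma$ and has $Y(c_0)=1$. It satisfies $Y(c_j)=Q^j$, so $Y(c_2)=R^2$ and $Y(c_L)=R^L$. No coefficient of $Y$ exceeds $R^L$ in absolute value.

Call an affine function *symmetric* if it has the form

$$\ell=\ell_0(r)+\sigma s+\ell_1(u),$$

with $\ell_0$ affine and $\ell_1$ linear. For such a function put

$$N=\max_{\Gamma}|\ell_0|,\qquad \nu=\max|\ell_1|,\qquad \rho=\rho(\ell)=R^{-L}[\ell_0(c_L)-\ell_0(0)].$$

The last bracket is twice a Fourier coefficient of $\ell$, so

$$|\rho(\ell)|\le 2R^{-L}\|\ell\|. \tag{5}$$

**LEMMA 1.** *We have $|\ell_0(c_2)-\rho R^2|\le 5kN$, and $|\ell_0-\rho Y|\le 7nkRN$ at every vertex. In particular, $N=0$ implies $\ell_0=\rho Y$.*

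**PROOF.** The linear function $\lambda=\ell_0-\ell_0(0)-\rho Y$ vanishes at $c_L$ and is bounded by $2N$ on $\Gamma$. All entries of $B^{-1}$ are bounded by $R$, so the last coordinate of (4) gives

$$|\lambda(c_{j-1})|\le |\lambda(c_j)|/R+2kN.$$

By downward induction, $|\lambda(c_j)|\le4kN$ for all $j$. Then (4) bounds every coefficient of $\lambda$ by $6kRN$. Both claims follow because $|\ell_0(0)|\le N$. ∎

Now define

$$y=Y(r)+\alpha s,\qquad \alpha=R^2/(2H),$$

and two sets of vertices,

$$V=\{r\in\Gamma,\ s=\pm1\}\cup\{r=c_2,\ s=-H\},\qquad W=\{|y|\le1\}.$$

On the first part of $V$ we have $y=\pm\alpha$, and on the second $y=R^2/2$. The next lemma turns a one-sided bound on $V$ into a two-sided bound.

**LEMMA 2.** *Let $\ell$ be symmetric, with $\ell\operatorname{Sgn}y\ge-\beta$ on $V$ for some $\beta\ge0$. Then*

$$N+\nu\le\sigma+\beta,\qquad H\sigma\le\rho R^2+5kN+\beta. \tag{6}$$

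*Moreover, with $\beta'=\beta+|\rho|R^2$,*

$$|\ell|\le n\beta'\ \text{ on }V,\qquad |\ell-\rho y|\le n^2R\beta'\ \text{ everywhere}. \tag{7}$$

**PROOF.** On the first part of $V$ the hypothesis reads $\sigma\pm[\ell_0(r)+\ell_1(u)]\ge-\beta$. This gives the first inequality of (6). Averaging the hypothesis over $u$ on the second part gives $H\sigma\le\ell_0(c_2)+\beta$, and Lemma 1 yields the second inequality.

Since $H=20k$, we obtain $\sigma\le N/4+\beta'/H$. It follows that $N+\nu\le2\beta'$ and $|\sigma|\le\beta'$. On $V$, therefore,

$$|\ell|\le|\rho|R^2+5kN+H|\sigma|+\nu\le(30k+3)\beta'.$$

At every vertex,

$$|\ell-\rho y|\le7nkRN+H|\sigma|+|\rho|R^2/2+\nu\le(14nkR+20k+3)\beta'.$$

These imply (7), since $k=o(n)$. ∎

Our first function is

$$\phi^+=\operatorname{Sgn}y\ \text{ off }W,\qquad \phi^+=u_1u_2\ \text{ on }W. \tag{8}$$

**LEMMA 3.** *The function $\phi^+$ is realizable in $S_n^+$. Every $z\in S_n^+$ with $\phi^+z\ge0$ satisfies*

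$$\sum_{x\notin W}|z(x)y(x)|\le\sum_{x\in W}|z(x)|. \tag{9}$$

**PROOF.** Inequality (9) follows from $(z,y)=0$. By Stiemke's theorem [4], $\phi^+$ is realizable in $S_n^+$ unless some nonzero affine $\ell$ has $\phi^+\ell\ge0$ everywhere.

Suppose $\ell$ is affine and $\phi^+\ell\ge0$. Membership in $W$ does not depend on $u$, and $\sum_uu_1u_2\ell=0$. So $\ell$ vanishes on $W$, which contains every vertex with $r\in\Gamma\cup\{c_0\}$ and $s=0$. Exchanging a $+1$ and a $-1$ in the second group shows that $\ell$ is symmetric. Furthermore $\ell_1=0$, $N=0$ and $\ell_0(c_0)=0$. By Lemma 1, $\ell=\sigma s$. The two parts of $V$ now give $\sigma\ge0$ and $\sigma\le0$. ∎

Our second function, $\phi^-$, is partially specified. Put $t=(u_1+u_2)/2$ and $t'=(u_3+u_4)/2$. The domain is $D=D_1\cup D_2\cup D_3$, where

$$\begin{aligned}
D_1&=V\cap\{t=t'=0\}, & \phi^-&=\operatorname{Sgn}y,\\
D_2&=\{r\in\Gamma,\ s=\pm1,\ t=\pm1,\ t'=0\}, & \phi^-&=t,\\
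D_3&=\{r=c_L,\ s=0,\ t=1,\ t'=-1\}, & \phi^-&=-1.
\end{aligned} \tag{10}$$

This is a threshold function, because

$$y^*=y+R^2t+(R^L+2R^2)t'\quad\text{satisfies}\quad 1\le\phi^-y^*\le2R^2\ \text{ on }D. \tag{11}$$

## ITERATIVE PROCEDURE WITH ARBITRARY GAINS

Let $e_j=1-\phi\operatorname{Sgn}f_j$, extended by zero where $\phi$ is unspecified. It takes the values $0,1,2$, and is nonzero exactly at the errors of $f_j$. Then

$$f_m=P(\phi b_m),\qquad b_m=\sum_{j<m}a_je_j.$$

Let $P^-$ be the projection on $S_n^-$, and put $g_j=P^-(\phi e_j)$. The kernel of $P^-$ is $1+x\cdot x'$, and an affine $\ell$ is bounded by $\sqrt{n+1}\,\|\ell\|$. Consequently,

$$g_j(x)\in2^{-n}\mathbb Z,\qquad \|g_j\|\le2,\qquad |g_j(x)|\le n. \tag{12}$$

For comparison, we first recall the upper bound given by the argument of [1, 5]. Suppose $z\in M$ has $\phi z\ge1$ wherever $\phi$ is specified. For $j<T$ we have $(z,\phi e_j)\ge2^{-n}$ and $(f_j,\phi e_j)\le0$. So for finite $m$ with $1\le m\le T$,

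$$(z,f_m)\ge2^{-n}A_m,\qquad \|f_m\|^2\le4\sum_{j<m}a_j^2,\qquad E_m\le4^{n+1}\|z\|^2. \tag{13}$$

For $M=S_n^\pm$ one can take $\|z\|\le n^{n/2}2^{O(n)}$, by applying Cramer's rule and Hadamard's inequality to a basic solution. In the case of $S_n^+$, the unknowns $\phi z-1\ge0$ obey $n+1$ equations with coefficients $\pm1$ and right sides bounded by $2^n$. Unit gains therefore give $T\le n^{(1+o(1))n}$.

**THEOREM 1.** *Let $n$ be large, $M=S_n^+$ and $\phi=\phi^+$. For any nonnegative gains with which (1) terminates,*

$$\max_{j<T}a_j\le R^{4-L}A_T. \tag{14}$$

*Hence $T\ge E_T\ge n^{(1/2-o(1))n}$.*

**PROOF.** Write $f_m=\phi b_m+\ell_m$, where $\ell_m=-\sum_{j<m}a_jg_j$. The iteration commutes with permutations of the second group of variables, so every $\ell_m$ and $g_j$ is symmetric. Put

$$\beta=\max_Vb_T,\qquad \eta=4A_TR^{2-L},\qquad \Lambda=3^nR(\beta+\eta).$$

By (5), $|\rho(\ell_m)|R^2\le\eta$ for $m\le T$. We shall bound every gain in terms of $\beta+\eta$, and then bound $\beta$ in terms of $\eta$.

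Call an index $j\le T$ *bad* if $f_j$ has an error on $V$, and *good* otherwise. Thus $0$ is bad and $T$ is good. The gain at a bad index is at most $\beta$, and all such gains sum to at most $\sum_Vb_T\le2^n\beta$.

At a good index, $\phi\ell_m>-b_m\ge-\beta$ on $V$. From any index we reach a good one through bad steps only. By (12), then, $\phi\ell_m\ge-(1+n2^n)\beta$ on $V$ for every $m\le T$. Since $|y|\le1$ on $W$, (7) gives

$$|\ell_m|\le\Lambda\quad\text{on }V\cup W,\qquad m\le T. \tag{15}$$

Next let $j<T$ be good. If $g_j$ were zero, we would have

$$0\ge(\phi e_j,f_j)=(e_j,b_j)+(g_j,\ell_j)=(e_j,b_j)>0,$$

because $e_j\ne0$ and $b_j\ge b_1=1$. So $g_j\neq0$.

A symmetric function vanishing on the first part of $V$ is a multiple of $Y$, and $Y\ne0$ on the second part. Hence $g_j$ is nonzero at some vertex of $V$, where $|g_j|\ge2^{-n}$ by (12). Since $\ell_{j+1}-\ell_j=-a_jg_j$, (15) implies

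$$a_j\le2^{n+1}\Lambda. \tag{16}$$

This holds at bad indices too, since $\beta\le\Lambda$.

Now take $x\in W$, and let $j<T$ be the last index with an error at $x$. Then $b_j(x)\le|\ell_j(x)|\le\Lambda$ and $b_T(x)\le\Lambda+2a_j$. It follows that $|f_T|\le2^{n+3}\Lambda$ on $W$. Put $\pi=\max_V|f_T|$. Applying (9) to $f_T$ and using (3), we find

$$\pi\le\frac{2^{2n+3}\Lambda}{\alpha}=\frac{16H\,12^n}{R}(\beta+\eta)\le\frac{\beta+\eta}{2(n+1)}. \tag{17}$$

Finally, $-\phi\ell_T=b_T-\phi f_T\ge-\pi$ on $V$. Lemma 2, applied to $-\ell_T$, gives $|\ell_T|\le n(\pi+\eta)$ there. Hence

$$\beta\le\pi+n(\pi+\eta). \tag{18}$$

Together, (17) and (18) yield $\beta+\eta\le2(n+1)\eta$. Substitution in (16) gives

$$a_j\le16(n+1)6^nR^{3-L}A_T,$$

which implies (14). The last assertion follows from (2) and (3). ∎

**THEOREM 2.** *The conclusions of Theorem 1 also hold for $M=S_n^-$ and the partially specified threshold function $\phi=\phi^-$.*

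**PROOF.** By the symmetries of (10), every $f_m$ and $g_j$ has the form

$$f=\ell_0(r)+\sigma s+\tau t+\tau't'. \tag{19}$$

Put $[f]=N+|\sigma|$. This is the maximum of $|f|$ over the vertices with $r\in\Gamma$, $s=\pm1$, $t=t'=0$. The function $f$ has no error on $D_2$ exactly when $\tau>[f]$. It has none on $D_3$ exactly when $\tau'>\tau+\ell_0(c_L)$.

Let $\mu_i=2^{-n}\sum_{D_i}b_m$. Taking inner products of $f_m$ with $t$, $t'$ and $Y$, we obtain

$$\tau=2(\mu_2-\mu_3),\qquad \tau'=2\mu_3,\qquad (Y,f_m)\le2A_mR^2-R^L\mu_3. \tag{20}$$

Consider $m=T$. There is no error on $D_1$, so (6) applies to $\ell_0+\sigma s$ with $\beta=0$. It gives

$$0\le N\le\sigma\le\rho R^2. \tag{21}$$

By (5), $\|Y\|\ge R^L/2$. Lemma 1 then shows that

$$(Y,f_T)\ge\|Y\|\big(\rho\|Y\|-7nkRN\big)\ge0.$$

Thus $\mu_3\le2A_TR^{2-L}$. Also $\tau'-\tau>\ell_0(c_L)\ge\rho R^L-N\ge0$, so $\mu_2\le2\mu_3$. Consequently,

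$$\beta:=\sum_{D_2\cup D_3}b_T\le6\cdot2^nA_TR^{2-L}. \tag{22}$$

This time call an index bad if there is an error on $D_2\cup D_3$. The gains at bad indices sum to at most $\beta$. At a good index, $[f_m]<\tau\le\beta$ by (20). Passing to the next good index as before, we get $[f_m]\le(n+1)\beta$ for all $m\le T$.

Let $j<T$ be good. Then $g_j$ does not involve $t$ or $t'$, and it is nonzero because $(y^*,g_j)>0$. If $[g_j]=0$, it is a multiple of $Y$, so that

$$|g_j(c_L)|=R^L|g_j(c_0)|\ge2^{-n}R^L,$$

contrary to (12). Therefore $[g_j]\ge2^{-n}$, and $a_j\le2^{n+1}(n+1)\beta$. With (22) and (3), this proves (14). ∎

**COROLLARY 1.** *For a fixed sequence of nonnegative gains, the following are equivalent.*

*(i) $\sup_mE_m=\infty$.*

*(ii) Iteration (1) terminates for every $n$, every subspace $M$, and every $\phi$ realizable in $M$.*

*(iii) It terminates with $M=S_n^+$ for every $n$ and every $\phi$ realizable in $S_n^+$.*

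*(iv) It terminates with $M=S_n^-$ for every $n$ and every partially specified threshold function.*

**PROOF.** By (13), (i) implies the other statements. Clearly (ii) implies (iii). Letting $n\to\infty$ in Theorem 1 or Theorem 2 shows that each of (iii) and (iv) implies (i). ∎

Thus the limit in the condition of [1] may be replaced by an upper limit, and no further weakening is possible. For example, every geometric sequence $a_j=\theta^j$ with $\theta>0$, $\theta\ne1$, fails on some realizable function.

The saving of a square root left open by Theorem 2 does occur.

**THEOREM 3.** *With unit gains, $T=n^{(1+o(1))n}$ in the settings of both Theorem 1 and Theorem 2. In the setting of Theorem 2, there are nonnegative gains for which $T\le R^{L+13}=n^{(1/2+o(1))n}$.*

**PROOF.** With unit gains, the values of $f_T$ lie in $2^{-n}\mathbb Z$, and $\|f_T\|\le2\sqrt T$. For $\phi^+$, there is a vertex with $y=R^L$, so (9) gives $2^{-n}R^L\le2^{n+1}\sqrt T$. For $\phi^-$, the signs on $D_1$ force $\sigma\ge2^{-n}$, so (21) and (5) give $2^{-n}\le4R^{2-L}\sqrt T$. Both bounds match the upper bound following (13).

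For the last assertion, consider the closed convex cone

$$C=\{\rho y^*+\xi(t+t')+\xi't':\ \rho\in\mathbb R,\ \xi,\xi'\ge0\}.$$

Every $z\in C$ satisfies $\phi z\ge\rho(z)\phi y^*$ on $D$. For $m<T$, let $z_m$ be the point of $C$ nearest to $f_m$, and put

$$d_m=\|f_m-z_m\|,\qquad G=\max_D(-\phi f_m)\ge0.$$

Write $f_m-\rho(f_m)y^*$ in the form (19). It has $\rho=0$, and its product with $\phi$ is at least $-\gamma$ on $D$, where $\gamma=G+2R^2|\rho(f_m)|$. By (7), $|\ell_0+\sigma s|\le n^2R\gamma$. The sets $D_2$ and $D_3$ give $\tau\ge-\gamma$ and $\tau'-\tau\ge-(n^2R+1)\gamma$. Hence $d_m\le3n^2R\gamma$. Since $|\rho(f_m)-\rho(z_m)|\le2R^{-L}d_m$, it follows that

$$d_m\le R^4\big(G+|\rho(z_m)|\big).$$

Also $-(g_m,f_m)\ge2^{-n}G$, and $2^{-n}\le(g_m,y^*)\le4R^2$ by (11). Therefore

$$(g_m,z_m-f_m)\ge R^{-5}d_m-5R^2\max\{0,-\rho(z_m)\}.$$

Expanding $\|f_{m+1}-z_m\|^2$, we obtain

$$d_{m+1}^2\le d_m^2-2a_mR^{-5}d_m+10a_mR^2\max\{0,-\rho(z_m)\}+4a_m^2. \tag{23}$$

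First use unit gains, until either (1) terminates or $\rho(f_m)R^L>R^{11}$. During this phase, and while $m\le2R^{L+12}$, we have $\|z_m\|\le\|f_m\|\le2\sqrt m$, and so $|\rho(z_m)|\le R^{-3}$. Then (23) gives

$$d_{m+1}^2\le d_m^2-2R^{-5}d_m+5.$$

By induction $d_m\le3R^5$, up to and including the end of the phase. In particular $[f_m]\le3nR^5+1$.

By (20), $\tau$ can increase only at an error on $D_2$, and $\tau'$ only at an error on $D_3$. Each increases by at most $4$ in a step. Thus $\tau\le R^6$ and $\tau'\le2R^{11}$ during the phase. Lemma 1 and the bound $\|Y\|\le\|y\|\le nR^L$ now give

$$(y^*,f_m)\le2n^2R^{L+11}.$$

Since $(y^*,f_m)\ge2^{-n}m$, the phase ends within $R^{L+12}$ steps.

If (1) has not terminated, continue with $a_m=d_m/(4R^5)$, a step of the kind used by Polyak [6]. While $\rho(z_m)\ge0$, (23) gives

$$d_{m+1}\le\big(1-\tfrac18R^{-10}\big)d_m.$$

The lengths of these steps sum to at most $12R^{10}$. By (5) and induction,

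$$\rho(z_m)R^L\ge R^{11}-24R^{10}-6R^5\ge1$$

throughout. Hence $\phi z_m\ge R^{-L}$ on $D$, and (1) terminates once $nd_m<R^{-L}$. This takes $O(R^{10}L\log R)$ further steps. ∎

For completely specified threshold functions, our bound concerns the sum of the gains.

**THEOREM 4.** *There is a constant $c>0$ such that, for all large $n$, some completely specified threshold function with integer weights $O(n)$ has the following property. If (1) terminates with $M=S_n^-$ and any nonnegative gains, then $A_T\ge e^{cn}$.*

**PROOF.** Put $q=n-1$ and $Z=(x_2+\dots+x_n)/\sqrt q$, and let

$$\phi=\operatorname{Sgn}\big[q(1+x_1)+x_2+\dots+x_n+\lceil q/100\rceil-\tfrac12\big].$$

Then $\phi=-1$ exactly when $x_1=-1$ and $Z\le-\sqrt q/100$. By Hoeffding's inequality, the latter event has probability $\epsilon\le e^{-q/20000}$. Define

$$F(\theta)=\Pr[Z\ge\theta]+\Pr[Z>\theta],\qquad U(\theta)=\mathbb E[Z;Z\ge\theta]+\mathbb E[Z;Z>\theta].$$

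We have $0\le U\le1$, and the central limit theorem gives $F(\theta)\ge1/4$ for $\theta\le1$. For $\theta\ge0$, both functions are nonincreasing, $F\le1$, and

$$F(\theta)/3\le U(\theta)\le(\theta+2)F(\theta). \tag{24}$$

Indeed, $1/3\le\mathbb E[Z\mid Z\ge0]\le1$, which gives the left inequality. The ratios of successive binomial probabilities decrease, so $\mathbb E[Z-\zeta\mid Z\ge\zeta]$ is nonincreasing over the attainable values $\zeta\ge0$. It is therefore at most $1$. These values are spaced by $2/\sqrt q$, and the right inequality follows.

By symmetry, an iterate equals $h+wZ$ where $x_1=1$, and $v+wZ$ where $x_1=-1$. Split each step into two parts, $a_mP^-(1-\operatorname{Sgn}f_m)$ and $a_mP^-(\phi-1)$. The second part leaves $h$ fixed and the first cannot decrease it, so $h\ge1$ for $m\ge1$. For $w\ne0$, the first part adds to $(h,v,w)$ the vector

$$a_m\big(F_h,\ F_v,\ -\tfrac12(U_h+U_v)\operatorname{Sgn}w\big),$$

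where $F_h=F(h/|w|)$, and similarly for the others. Let

$$\Psi=8v+\sqrt{v^2+w^2}-h/6.$$

We claim that, for $m\ge1$, the value of $\Psi$ after the first part is at least $\min(\Psi,0)$.

If $w=0$, only $v$ can change, and it does not decrease. If $w\neq0$, convexity shows that $\Psi$ changes by at least $a_m$ times

$$7F_v-\frac{|w|(U_h+U_v)}{2\sqrt{v^2+w^2}}-\frac{F_h}{6}.$$

For $v\le|w|$ this is at least $7/4-1-1/6>0$. For $|w|<v\le h$ it is at least $(7-3-1/6)F_v\ge0$, by (24). In the remaining case, $v>\max(h,|w|)$. The new value of $|w|$ is at least $a_mF_h/6-|w|$, so the new value of $\Psi$ is at least $8v-|w|-h/6>0$. This proves the claim.

The second part changes $v$ by $-2\epsilon a_m$ and $w$ by at most $\sqrt\epsilon\,a_m$. It therefore changes $\Psi$ by at most $19\sqrt\epsilon\,a_m$. The first part of step $0$ produces $(1,1,0)$, where $\Psi>0$. By induction, $\Psi\ge-19\sqrt\epsilon\,A_m$ at index $m$.

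At termination, the signs on $x_1=1$ give $|w|\sqrt q<h$. The negative vertex with largest $Z$ then gives $v<(1/100+2/q)h$. Hence $\Psi\le h/10-h/6\le-1/15$, and $A_T\ge e^{q/40000}/285$. ∎

**COROLLARY 2.** *A bounded sequence of nonnegative gains makes (1), with $M=S_n^-$, terminate for all $n$ and all completely specified threshold functions if and only if $\sup_mE_m=\infty$.*

**PROOF.** Sufficiency follows from (13). Conversely, Theorem 4 forces $A_m\to\infty$, and (2) applies. ∎

The second procedure of [1] weights each error by its size. Its iterates are $\tilde f_m/\|\tilde f_m\|$, where

$$\tilde f_0=P\phi,\qquad \tilde f_{m+1}=\tilde f_m+P(\phi\tilde e_m),\qquad \tilde e_m=\max(0,-\phi\tilde f_m). \tag{25}$$

It is intended to converge to a unit vector $z\in M$ with $\phi z\ge0$.

**THEOREM 5.** *Let $n$ be large, $M=S_n^+$ and $\phi=\phi^+$. For every such $z$ and every $m\le R^{2L-6}=n^{(1+o(1))n}$, the function $\tilde f_m/\|\tilde f_m\|$ differs from $z$ by at least $1/(3n)$ at some vertex.*

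**PROOF.** Since $\tilde f_{m+1}=P(\tilde f_m+\phi\tilde e_m)$, we have

$$\|\tilde f_{m+1}\|^2\le\|\tilde f_m\|^2-\|\tilde e_m\|^2.$$

So $\|\tilde f_m\|\le1$, and $b=1+\sum_{j<m}\tilde e_j$ has norm at most $1+\sqrt m$. Write $\tilde f_m=\phi b+\ell$ with $\ell=-P^-(\phi b)$. By (5), $|\rho(\ell)|R^2\le4/R$.

Put $\pi=\max(0,\max_V\phi\tilde f_m)$. The argument for (18) gives $1\le b\le\pi+n(\pi+4/R)$ on $V$, so $\pi\ge1/(2n)$. Normalization cannot decrease this value. On the other hand, (9) gives $|z|\le2^n/\alpha$ on $V$. ∎

## CONCLUSION

The classical lower bounds for error-correcting procedures come from the size of integer solutions. Anthony and Shawe-Taylor [7] argue in this way for the fixed-increment perceptron, and Håstad [8] gives threshold functions whose weights must reach $n^{(1/2-o(1))n}$. Han [9] obtains the same order for integer proofs of nonseparability, and credits He with applying the matrices of [3] to that question. Han's examples, like (8), can be written with a single quadratic term. The unit-gain part of Theorem 3 is an instance of this familiar argument. It says nothing about arbitrary real gains, which can produce very large or very finely spaced weights in a few steps.

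Other lower bounds treat particular step rules: see Goffin [10] for the relaxation method, and Tyurin [11] for the batch perceptron with constant gain. The bounds of Zhang, Wu, Lin and Bartlett [12] cover first-order batch methods in general. A bound of such generality cannot be superpolynomial in $n$ on the cube, since cutting-plane methods need only polynomially many corrections [13]. Sufficient conditions on the gains for more general perceptron iterations are given by Bauschke and Tung [14]. We know of no earlier converse to the condition of [1], and of no earlier superpolynomial bound on the cube that holds for all nonnegative gains.

Two questions remain open. The worst-case number of steps under the best gains, for $S_n^+$ or for partially specified threshold functions, lies between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$. Theorem 3 settles the exponent only for $\phi^-$. For completely specified threshold functions, Theorem 4 does not exclude a short run with exponentially large gains, and we do not know whether Corollary 2 holds without boundedness.

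## REFERENCES

1. E. WONG AND E. EISENBERG. Iterative synthesis of threshold functions. *J. Math. Anal. Appl.* **11** (1965), 226–235.
2. R. O. DUDA AND P. E. HART. "Pattern Classification and Scene Analysis," Chap. 5. Wiley, 1973.
3. N. ALON AND V. H. VŨ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* **79** (1997), 133–160.
4. E. STIEMKE. Über positive Lösungen homogener linearer Gleichungen. *Math. Ann.* **76** (1915), 340–342.
5. A. NOVIKOFF. On convergence proofs for perceptrons. *Proc. Symp. Math. Theory of Automata*, pp. 615–622. Polytechnic Institute of Brooklyn, 1963.
6. B. T. POLYAK. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **9** (1969), 14–29.
7. M. ANTHONY AND J. SHAWE-TAYLOR. Using the perceptron algorithm to find consistent hypotheses. *Combin. Probab. Comput.* **2** (1993), 385–387.
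8. J. HÅSTAD. On the size of weights for threshold gates. *SIAM J. Discrete Math.* **7** (1994), 484–492.
9. B. HAN. Prescribing the shortest trade in a simple game. arXiv:2612.39748 (2026).
10. J.-L. GOFFIN. On the non-polynomiality of the relaxation method for systems of linear inequalities. *Math. Programming* **22** (1982), 93–103.
11. A. TYURIN. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424 (2024).
12. R. ZHANG, J. WU, L. LIN AND P. L. BARTLETT. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105 (2025).
13. W. MAASS AND G. TURÁN. How fast can a threshold gate learn? "Computational Learning Theory and Natural Learning Systems," Vol. 1, pp. 381–414. MIT Press, 1994.
14. H. H. BAUSCHKE AND T. T. TUNG. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265 (2026).
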